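\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{ASSUMPTION}
\newtheorem{proposition}{PROPOSITION}
\newtheorem{theorem}{THEOREM}
\newtheorem{corollary}{COROLLARY}
\newtheorem{lemma}{LEMMA}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
\textbf{\large Correcting Attrition Bias without a Streaming Sample:\\
Minimax Rates for a Constant Quantile Effect in a Randomized Panel}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip\hrule\medskip
\begin{center}\textbf{Abstract}\end{center}
{\small
This paper bounds the accuracy of any attrition correction in a randomized panel when dropout depends on both the missing outcome and individual heterogeneity, and nothing is recorded after dropout. The quantile treatment effect is constant. Untreated outcomes are i.i.d.\ over time, with a subject-specific density that has $k\ge1$ derivatives. The probability of staying is a subject-specific function of the current outcome with $r$ derivatives, where $k+r\ge2$. Under a rank condition, and for $r\le k+1$, the minimax rate with $N$ subjects and $B$ baseline readings is $N^{-1/2}+(NB)^{-m/(2m+1)}$, $m=k+r$, whatever the number of follow-up waves. Root-$N$ estimation is then possible if and only if $B$ is at least of order $N^{1/(2m)}$. In the two-period model, smoothness beyond $r=k+1$ does not improve the rate. Even if selection is a logit with known slope and a scalar individual effect, the minimax rate is $N^{-(2k+1)/(4k+3)}$. Finally, with one baseline reading, an effect that is common to subjects at only one quantile need not be identified.
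\par}
\medskip\hrule\bigskip

\section{Introduction}

Many field experiments measure an outcome at baseline, assign a treatment at random, and follow the subjects until they leave. Since Hausman and Wise (1979), the main concern has been that a subject may leave because of the very outcome that goes unrecorded. Subjects also differ permanently in their willingness to stay. Either source of selection can be undone if it acts alone and outcomes are stationary. If staying depends only on permanent traits, the change in the outcome of a treated stayer is symmetric about a constant treatment effect. If staying is the same function of the outcome for everyone, the control group reveals that function. This paper asks what can be achieved when the two sources act together.

The question comes from Harding and Lamarche (2018), henceforth HL, whose weighted panel quantile estimator is aimed at both sources. Their theory gives a $\sqrt{NT}$ Gaussian limit. It assumes a propensity score of known form and a ``streaming'' sample, that is, auxiliary readings that replace the missing outcome in the selection equation. Refreshment samples play a similar role in Hirano, Imbens, Ridder and Rubin (2001) and Franguridi and Kosenkova (2024). Without such data, d'Haultfoeuille (2010) uses an instrument that is independent of selection given the outcome, Sasaki (2015) identifies a dynamic model with selection on heterogeneity and recorded outcomes, and Yuan and Little (2009) use parametric mixed models. Ghanem, Hirshleifer, K\'edagni and Ortiz-Becerra (2024) exploit baseline outcomes, as we do, but their Example 3 shows that their assumption can fail when response depends on the follow-up outcome. Large-$T$ theory has also advanced, both for quantile regression (Galvao, Gu and Volgushev 2020, Chiang and Wu 2026) and for unbalanced panels without selection on current shocks (Czarnowske and Stammann 2026). We know of no minimax rate for attrition driven jointly by the missing outcome and by individual heterogeneity.

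We remove the streaming sample and let every subject have her own outcome density and her own retention function. For a constant effect, under smoothness and rank conditions, we obtain three results. First, the effect can still be estimated at a polynomial rate, without estimating any propensity score. Second, the rate of our estimator is the best possible when the retention functions have at most one more derivative than the densities. Following the stayers forever does not change it, whereas a long baseline does, and we find the baseline length that restores root-$N$ accuracy. Third, in the two-period model the same estimator is rate optimal even when selection is known to be a logit with known slope and an individual effect. This is the form of selection used in HL's Design 6. With once differentiable densities the best rate is $N^{-3/7}$. By contrast, in two-period binary choice the logit is precisely the case with positive information (Chamberlain 2010).

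Several ideas are borrowed. Exchanging two periods to remove individual effects goes back to Honor\'e (1992) and Kyriazidou (1997). The latter also uses kernel weights, though it matches on a selection index in exogenous covariates rather than on outcomes. Khan and Tamer (2010) link identification on thin sets to slow rates. Our bias calculation extends the convolution argument of Gin\'e and Nickl (2008). Our first lower bound uses correlated random bumps in two nuisance functions, as in Robins, Tchetgen Tchetgen, Li and van der Vaart (2009), who build on Birg\'e and Massart (1995). In that work the bumps are drawn once for the whole sample, and enough smoothness restores the parametric rate. Here they are drawn afresh for each subject, and with a fixed baseline no finite smoothness does. A logit curve has no bumps, so the second lower bound requires a different construction.

Section 2 presents the model, the estimator and its rate. Section 3 gives the lower bounds and an example in which identification fails. Section 4 concludes, and the Appendix contains all proofs.

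\section{The Model and an Estimator}

\subsection{Background}
Subjects $i=1,\dots,N$ are observed in $B\ge1$ baseline waves $t=1-B,\dots,0$. They are then followed for at most $T$ waves, where $1\le T\le\infty$. Both $B$ and $T$ may depend on $N$. The outcome is
\begin{equation}\label{model}
Y_{it}=\delta\,d_i\,1\{t\ge1\}+\alpha_i+u_{it},
\end{equation}
where $d_i\in\{0,1\}$ is the treatment. Let $f_i$ be the density of $\alpha_i+u_{it}$ for subject $i$, and let $\alpha_i(\tau)$ be its $\tau$-th quantile. The subject's quantile function is $\delta d_i1\{t\ge1\}+\alpha_i(\tau)$. This is HL's model (2.2) without covariates and with $\delta(\tau)=\delta$. Lower bounds for \eqref{model} apply to every model that contains it, including models with covariates or with effects that vary across quantiles.

\subsection{Attrition}
Let $s_{it}=1$ if $Y_{it}$ is recorded, and $s_{it}=0$ otherwise. The data are $d_i$ and $(s_{it},s_{it}Y_{it})$ for $t\le T$. Each subject has a retention function $g_i:\RR\to[0,1]$, and we call $(f_i,g_i)$ her type.

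\begin{assumption}\label{A1}
Subjects are i.i.d., and the distribution of types is unknown. Given the type, the variables $\alpha_i+u_{it}$ are i.i.d.\ with density $f_i$, and $d_i$ is an independent fair coin. We have $s_{it}=1$ for $t\le0$, and dropout is permanent. Given the type, $d_i$, all outcomes and $s_{i,t-1}=1$, the probability that $s_{it}=1$ is $g_i(Y_{it})$ for $t\ge1$.
\end{assumption}

\begin{assumption}\label{A2}
For integers $k\ge1$ and $r\ge0$ with $k+r\ge2$, almost surely
\[
\|f_i\|_{k,2}:=\max_{0\le j\le k}\|f_i^{(j)}\|_2\le M,\qquad
\|g_i\|_{r,\infty}:=\max_{0\le j\le r}\|g_i^{(j)}\|_\infty\le M .
\]
\end{assumption}

Derivatives are understood in the weak sense. Independence over time and subject-specific error distributions correspond to HL's Assumptions 5 and 7. The treatment affects retention only through the outcome, as in their equation (2.8). The two components of the type may be dependent in any way. The case $B=T=1$ is the two-period setting of Hausman and Wise.

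\subsection{Identification}
In arm $d$, the sub-density of $(Y_{i0},Y_{i1})$ on the event $s_{i1}=1$ is
\begin{equation}\label{qd}
q_d(x,y)=E\{f_i(x)f_i(y-d\delta)g_i(y)\}.
\end{equation}
It is continuous in $x$, so the data determine $q_d(\cdot,y)$ for almost every $y$.

\begin{proposition}\label{P1}
Under Assumptions \ref{A1} and \ref{A2}, $q_1(y,y)=q_0(y-\delta,y)$.
\end{proposition}

Thus treated stayers whose outcome did not change are as frequent as control stayers whose outcome rose by $\delta$ to the same level. To solve this equation for $\delta$ we need a rank condition. For a function $\Phi$ of $\omega\in\RR$, let $\|\Phi\|$ be its $L^2$ norm under the standard normal distribution. Define
\[
\Phi_b(\omega)=\int e^{\ii\omega y}q_0(y-b,y)\,dy .
\]

\begin{assumption}\label{A3}
The effect lies in a known compact interval $\DD$ of positive length, and $\|\Phi_b-\Phi_\delta\|\ge\kappa|b-\delta|$ for all $b\in\DD$, where $\kappa>0$.
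\end{assumption}

This is a quantitative way of requiring a unique solution. By Lemma \ref{Lrank}, it holds near any homogeneous population with a positive density and a positive retention function. We write $\PP$ for the class of models satisfying Assumptions \ref{A1}--\ref{A3} with given $(k,r,M,\kappa,\DD)$.

\subsection{A Minimum Distance Estimator}
Set
\[
m=\min\{k+r,\,2k+1\},\qquad h=\max\{N^{-1/(2m)},\,(NB)^{-1/(2m+1)}\}.
\]
Let $K$ be a smooth kernel supported in $[-1,1]$, with $\int K=1$ and $\int z^jK(z)dz=0$ for $1\le j\le m$. Write $K_h=K(\cdot/h)/h$.

\smallskip\noindent
\emph{Step 1.} For $b\in\DD$, form
\begin{multline*}
\hat\Psi_b(\omega)=\frac2{NB}\sum_{i=1}^N\sum_{t=1-B}^0s_{i1}
\Big\{(1-d_i)K_h(Y_{i1}-Y_{it}-b)e^{\ii\omega Y_{i1}}\\
-d_iK_h(Y_{it}-Y_{i1})e^{\ii\omega Y_{it}}\Big\}.
\end{multline*}

\noindent
\emph{Step 2.} Let $\hat\delta$ be the smallest minimizer of $\|\hat\Psi_b\|$ over $\DD$.

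\smallskip
Only the first follow-up wave is used. The exponential weight is evaluated at the follow-up outcome for controls and at the baseline outcome for treated subjects. This asymmetry produces the cancellation described below.

\subsection{Asymptotic Theory}
For $a>0$, define
\[
\varrho_a=N^{-1/2}+(NB)^{-a/(2a+1)} .
\]

\begin{theorem}\label{T1}
There is a constant $C$, depending only on $k,r,M,\kappa,\DD$ and $K$, such that for all $N,B,T$ and all $x\ge1$,
\[
\sup_{P\in\PP}P\big(|\hat\delta-\delta|>x\varrho_m\big)\le C\big(x^{-2}+N^{-1/3}\big).
\]
\end{theorem}

The two terms in $m$ have different origins. Integrating over the level of the outcome adds the smoothness of $f_i$ to that of $f_ig_i$, which gives $k+r$ when $r\le k$. In addition, at $b=\delta$ and at distance $z$ from the matching line, the two arms differ only through $g_i(y)-g_i(y-z)$. When $r\ge k+1$, this factor supplies one power of $z$ beyond the $2k$ derivatives provided by the two densities. The next section shows that both terms reflect limits of the problem itself.

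\section{Lower Bounds}

We call a sequence the minimax rate over a class if two statements hold. Some estimator has an error of that order in probability, uniformly over the class. And for large $N$, every estimator errs by a fixed multiple of the sequence with probability at least $1/4$ somewhere in the class. Infima below are over all estimators $\tilde\delta$ based on all the data. The models used in Theorems \ref{T2} and \ref{T3} satisfy Assumption \ref{A3} with a fixed $\kappa$, so the slow rates do not come from a weakening rank condition.

\subsection{Case 1: Unknown retention functions}

\begin{theorem}\label{T2}
Fix $k,r,\DD$ and a nonempty open interval $I\subset(0,1)$. There are positive constants $M_0,\kappa_0,c_*,N_0$ such that, for $M\ge M_0$, $\kappa\le\kappa_0$, $N\ge N_0$, every $B\ge1$ and every $1\le T\le\infty$,
\[
\inf_{\tilde\delta}\sup_{P\in\PP}P\big(|\tilde\delta-\delta|\ge c_*\varrho_{k+r}\big)\ge\tfrac14 .
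\]
The bound still holds if all retention functions are known to take values in $I$.
\end{theorem}

The last sentence shows that positivity of the propensity score, HL's Assumption 1, does not remove the bound. With a fixed hazard the expected spell is bounded, so the absence of $T$ is natural. The content of the theorem is that even $N^{-1/2}$ is lost when the baseline is short. Combining Theorems \ref{T1} and \ref{T2} gives the exact threshold.

\begin{corollary}\label{C1}
Let $r\le k+1$, $M\ge M_0$ and $\kappa\le\kappa_0$. For any sequences $B$ and $T$, the minimax rate over $\PP$ is $\varrho_{k+r}$. A uniformly root-$N$ consistent estimator exists if and only if
\[
\liminf_{N\to\infty}B\,N^{-1/(2k+2r)}>0 .
\]
\end{corollary}

For example, with $k=r=1$ and one baseline reading the rate is $N^{-2/5}$, and the parametric rate requires a baseline of order $N^{1/4}$. At the level of rates, it is the readings taken before treatment that matter.

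\subsection{Case 2: Logit selection with an individual effect}
The proof of Theorem \ref{T2} uses retention functions that oscillate rapidly, and one might hope that a parametric selection equation removes the difficulty. Let $\Lambda(x)=1/(1+e^{-x})$ and suppose that
\begin{equation}\label{logit}
g_i(y)=\sigma+(1-\sigma)\Lambda\big(\rho(y-\mu_i)\big).
\end{equation}
Here $\rho\ne0$ and $\sigma\in[0,1)$ are known, and $\mu_i$ is an individual effect that may depend on $f_i$. For $\sigma=0$ this has the form of HL's selection equation (3.2), without covariates or lagged outcomes. Taking $\sigma>0$ imposes positivity. Let $\PP_\Lambda$ consist of the members of $\PP$ that satisfy \eqref{logit}.

\begin{theorem}\label{T3}
Let $B=T=1$, and fix $k$, $r\ge k+1$, $\DD$, $\rho$ and $\sigma$. There are positive constants $M_0,\kappa_0,c_*,N_0$ such that, for $M\ge M_0$, $\kappa\le\kappa_0$ and $N\ge N_0$,
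\[
\inf_{\tilde\delta}\sup_{P\in\PP_\Lambda}
P\big(|\tilde\delta-\delta|\ge c_*N^{-(2k+1)/(4k+3)}\big)\ge\tfrac14 .
\]
\end{theorem}

A logit curve is too smooth to follow a fine ripple in $f_i$. We therefore give each density two ripples, at neighboring frequencies $j$ and $j+1$. The joint density of two readings contains their product, which has a component at frequency one, and the distribution of $\mu_i$ can be aligned with that component. After mixing over $j<J$ with alternating signs, the contributions telescope. They imitate a change in $\delta$ of order $J^{-(2k+1)}$, up to a remainder of relative size $J^{-1/2}$ in $L^2$.

Together, the three theorems settle the two-period model.

\begin{corollary}\label{C2}
Let $B=T=1$, with $M$ large enough and $\kappa$ small enough. For all $k$ and $r$ allowed by Assumption \ref{A2}, the minimax rate over $\PP$ is $N^{-m/(2m+1)}$, where $m=\min\{k+r,2k+1\}$. For $r\ge k+1$ this is also the minimax rate over $\PP_\Lambda$.
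\end{corollary}

\subsection{Case 3: A restriction at one quantile only}
Theorem \ref{T1} uses the fact that treatment shifts the whole distribution. Suppose instead that the type includes a separate density $f_i^*$ for treated outcomes. Require only that the $\tau$-th quantiles of $f_i^*$ and $f_i$ differ by a common number $\delta(\tau)$, and leave the rest of Assumption \ref{A1} unchanged. This is HL's model (2.2) imposed at a single $\tau$.

\begin{proposition}\label{P2}
Let $B=1$, $1\le T\le\infty$, $\tau\in(0,1)$ and $\delta>0$. Consider the model in which every subject has $f_i=\mathcal N(0,1)$, $f_i^*=\mathcal N(\delta,1)$ and $g_i=1/2$. For every small enough $\eta>0$, its data distribution is also generated by a model with two types, smooth positive densities, smooth retention functions with values in $[1/4,3/4]$, and $\delta(\tau)=\delta+\eta$.
\end{proposition}

Hence HL's identification result, their Proposition 1, does not extend to subject-specific retention functions without auxiliary data or further restrictions.

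\section{Conclusions}

Under stationarity, smoothness and a rank condition, a constant quantile effect can be estimated without a streaming sample even when dropout depends on both the missing outcome and the subject. With a short baseline the rate is slower than root-$N$. We have determined it for all $B$ and $T$ when $r\le k+1$, and for all $r$ in the two-period model, where a known logit link does not improve it.

Some questions remain open. For $r>k+1$ and $(B,T)\ne(1,1)$, we show only that the rate lies between $\varrho_{k+r}$ and $\varrho_{2k+1}$. The lower bounds use heterogeneity in the shape of the error density, so they do not cover a common density shifted by $\alpha_i$. The upper bound does not allow for covariates, time effects or serial dependence.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Birg\'e, L., and P. Massart (1995): ``Estimation of Integral Functionals of a Density,'' \emph{Annals of Statistics}, 23, 11--29.

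Chamberlain, G. (2010): ``Binary Response Models for Panel Data: Identification and Information,'' \emph{Econometrica}, 78, 159--168.

Chiang, H. D., and W. B. Wu (2026): ``Bias Correction and Inference for Panel Quantile Regression,'' arXiv:2610.36443.

Czarnowske, D., and A. Stammann (2026): ``Inference for Fixed Effects Estimators when Panels are Unbalanced,'' arXiv:2607.10246.

d'Haultfoeuille, X. (2010): ``A New Instrumental Method for Dealing with Endogenous Selection,'' \emph{Journal of Econometrics}, 154, 1--15.

Franguridi, G., and L. Kosenkova (2024): ``Closed-Form Estimation and Inference for Panels with Attrition and Refreshment Samples,'' arXiv:2410.11263.

Galvao, A. F., J. Gu, and S. Volgushev (2020): ``On the Unbiased Asymptotic Normality of Quantile Regression with Fixed Effects,'' \emph{Journal of Econometrics}, 218, 178--215.

Ghanem, D., S. Hirshleifer, D. K\'edagni, and K. Ortiz-Becerra (2024): ``Correcting Attrition Bias using Changes-in-Changes,'' arXiv:2203.12740.

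Gin\'e, E., and R. Nickl (2008): ``A Simple Adaptive Estimator of the Integrated Square of a Density,'' \emph{Bernoulli}, 14, 47--61.

Harding, M., and C. Lamarche (2018): ``A Panel Quantile Approach to Attrition Bias in Big Data: Evidence from a Randomized Experiment,'' arXiv:1808.03364.

Hausman, J. A., and D. A. Wise (1979): ``Attrition Bias in Experimental and Panel Data: The Gary Income Maintenance Experiment,'' \emph{Econometrica}, 47, 455--473.

Hirano, K., G. W. Imbens, G. Ridder, and D. B. Rubin (2001): ``Combining Panel Data Sets with Attrition and Refreshment Samples,'' \emph{Econometrica}, 69, 1645--1659.

Honor\'e, B. E. (1992): ``Trimmed LAD and Least Squares Estimation of Truncated and Censored Regression Models with Fixed Effects,'' \emph{Econometrica}, 60, 533--565.

Khan, S., and E. Tamer (2010): ``Irregular Identification, Support Conditions, and Inverse Weight Estimation,'' \emph{Econometrica}, 78, 2021--2042.

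Kyriazidou, E. (1997): ``Estimation of a Panel Data Sample Selection Model,'' \emph{Econometrica}, 65, 1335--1364.

Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009): ``Semiparametric Minimax Rates,'' \emph{Electronic Journal of Statistics}, 3, 1305--1321.

Sasaki, Y. (2015): ``Heterogeneity and Selection in Dynamic Panel Data,'' \emph{Journal of Econometrics}, 188, 236--249.

Tsybakov, A. B. (2009): \emph{Introduction to Nonparametric Estimation}. Springer.

Yuan, Y., and R. J. A. Little (2009): ``Mixed-Effect Hybrid Models for Longitudinal Data with Nonignorable Dropout,'' \emph{Biometrics}, 65, 478--486.
\par}

\appendix
\section{Proofs}

Constants $C$ may change from line to line. They never depend on $N,B,T$, on the spell length $n$, or on the small constant $c$ chosen in the lower bounds. In arm $d$, the sub-density of the baseline readings $x\in\RR^B$ and the first $n$ follow-ups $y\in\RR^n$, on the event $s_{in}=1$, is
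\begin{equation}\label{qn}
q_{d,n}(x,y)=E\Big\{\prod_{t=1}^Bf_i(x_t)\prod_{t=1}^nf_i(y_t-d\delta)g_i(y_t)\Big\}.
\end{equation}
A spell of exactly $n$ follow-ups has sub-density $q_{d,n}-\int q_{d,n+1}\,dy_{n+1}$ if $n<T$, and $q_{d,T}$ if $n=T<\infty$.

Each lower bound compares two models, labeled $0$ and $1$. Their effects are $\delta_0=\delta_1+\eta$ and $\delta_1$, where $\delta_1\ne0$ is a fixed interior point of $\DD$. We use Le Cam's two-point bound (Tsybakov 2009, Chapter 2) in the following form. Suppose that the Kullback--Leibler divergence $\mathrm{KL}$ for one subject satisfies $N\cdot\mathrm{KL}\le1/2$. By Pinsker's inequality the two sample distributions are within $1/2$ in total variation. Every estimator then errs by at least $\eta/2$ with probability at least $1/4$ in one of the models.

\begin{lemma}\label{Lbias}
Let $H(z)=\int F(v)\tilde f(v-z)\{g(v)-g(v-z)\}\,dv$. Then
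\[
\Big|\int K_h(z)H(z)\,dz\Big|\le Ch^m\|F\|_{k,2}\|\tilde f\|_{k,2}\|g\|_{r,\infty}.
\]
\end{lemma}

\begin{proof}
Normalize the three norms to one. By approximation we may take $F$ and $\tilde f$ smooth with compact support, and $g$ smooth.

Suppose $r\le k$. Then
\[
H(z)=\int(Fg)(v)\tilde f(v-z)\,dv-\int F(v+z)(\tilde fg)(v)\,dv .
\]
Each term is the cross-correlation of a function with $r$ square integrable derivatives and a function with $k$ of them. Placing $r$ derivatives on the former and $k$ on the latter, the Cauchy--Schwarz inequality gives $|H^{(k+r)}|\le C$. Since $H(0)=0$, Taylor's formula and the moment conditions on $K$ prove the claim.

Suppose $r\ge k+1$. Writing $g(v)-g(v-z)=z\int_0^1g'(v-tz)dt$ gives $H(z)=z\int_0^1H_t(z)dt$, where
\[
H_t(z)=\int F(v+tz)\,\tilde f(v-(1-t)z)\,g'(v)\,dv .
\]
The derivative $H_t^{(2k)}$ is a combination, with bounded coefficients, of integrals of $F^{(j)}\tilde f^{(2k-j)}g'$ at these arguments. If $j>k$, integrate by parts $j-k$ times. This leaves $k$ derivatives on $F$, at most $k$ on $\tilde f$, and at most $k$ on $g'$. The case $j<k$ is symmetric. Hence $|H_t^{(2k)}|\le C$. It follows that $H(z)$ is a polynomial of degree at most $2k$ without constant term, plus $O(|z|^{2k+1})$. The kernel annihilates the polynomial.
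\end{proof}

\begin{lemma}\label{Lrank}
Let $f$ be a positive density with $\|f\|_{1,2}<\infty$, and let $0<\bar g\le1$. There are $\epsilon_0,\kappa_0>0$, depending only on $f,\bar g$ and $\DD$, such that Assumption \ref{A3} holds with $\kappa=\kappa_0$ whenever $\delta\in\DD$ and, almost surely,
\[
\|f_i-f\|_{1,2}+\|E(g_i\mid f_i)-\bar g\|_\infty\le\epsilon_0 .
\]
\end{lemma}

\begin{proof}
The ratio $(\Phi_\delta-\Phi_b)/(b-\delta)$ is the Fourier transform of
\[
y\mapsto\int_0^1E\{f_i'(y-\delta-t(b-\delta))f_i(y)g_i(y)\}\,dt .
\]
By the Cauchy--Schwarz inequality, this function is within $C\epsilon_0$ in $L^1$ of the same expression with $(f,\bar g)$ in place of $(f_i,g_i)$. The latter is continuous in $(b,\delta)\in\DD^2$ as an element of $L^1$. It is never zero, because $f\bar g>0$ and a density is neither periodic nor constant. The map $\varphi\mapsto\|\hat\varphi\|$, with $\hat\varphi$ the Fourier transform, is a norm on $L^1$ bounded by the $L^1$ norm. By compactness it has a positive minimum $2\kappa_0$ on this family. Take $C\epsilon_0\le\kappa_0$.
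\end{proof}

\begin{lemma}\label{Lchi}
Suppose that two models have the same distribution of $f_i$ and almost surely finite spells. Suppose also that the $q^0_{d,n}$ are positive and that $\int q^0_{d,n+1}dy_{n+1}\le(1-c_0)q^0_{d,n}$ for $0\le n<T$, where $c_0>0$. Then
\[
\mathrm{KL}\le\frac4{c_0}\max_{d}\sum_{n=1}^T\chi_{d,n},\qquad
\chi_{d,n}:=\int\frac{(q^1_{d,n}-q^0_{d,n})^2}{q^0_{d,n}} .
\]
\end{lemma}

\begin{proof}
Bound $\mathrm{KL}$ by the chi-square divergence and fix $d$. We have $\chi_{d,0}=0$. By the Cauchy--Schwarz inequality,
\[
\Big(\int(q^1_{d,n+1}-q^0_{d,n+1})\,dy_{n+1}\Big)^2
\le q^0_{d,n}\int\frac{(q^1_{d,n+1}-q^0_{d,n+1})^2}{q^0_{d,n+1}}\,dy_{n+1}.
\]
In model $0$, spells of length $n<T$ have sub-density at least $c_0q^0_{d,n}$. They therefore contribute at most $2(\chi_{d,n}+\chi_{d,n+1})/c_0$. Spells of length $T<\infty$ contribute $\chi_{d,T}$. Sum over $n$.
\end{proof}

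The last lemma is a form of the Stieltjes inversion formula.

\begin{lemma}\label{Llogit}
Let $\rho>0$. Let $G$ be analytic near the strip $|\mathrm{Im}\,z|\le\pi/\rho$ and real on $\RR$, with $|G(z)|\le L/(1+(\mathrm{Re}\,z)^2)$ on the strip. Put $\nu_G(\mu)=(\rho/\pi)\,\mathrm{Im}\,G(\mu+\ii\pi/\rho)$. Then, for real $y$,
\[
|\nu_G(\mu)|\le\frac{\rho L}{\pi(1+\mu^2)},\qquad \int\nu_G=0,\qquad
\int\Lambda(\rho(y-\mu))\nu_G(\mu)\,d\mu=G(y).
\]
\end{lemma}

\begin{proof}
The bound is immediate. By Cauchy's theorem, $\int G(\mu+\ii\pi/\rho)d\mu=\int G(\mu)d\mu$ is real, so $\int\nu_G=0$. The function $G(z)/(1-e^{\rho(z-y)})$ is analytic in the strip except at $z=y$, where its residue is $-G(y)/\rho$. On the lines $z=\mu\pm\ii\pi/\rho$ it equals $G(z)\Lambda(\rho(y-\mu))$. The residue theorem gives
\[
\int\{G(\mu-\ii\pi/\rho)-G(\mu+\ii\pi/\rho)\}\Lambda(\rho(y-\mu))\,d\mu=-2\pi\ii\,G(y)/\rho .
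\]
The term in braces equals $-2\ii\,\mathrm{Im}\,G(\mu+\ii\pi/\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
By \eqref{qd}, both sides equal $E\{f_i(y)f_i(y-\delta)g_i(y)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Mean.} Changing variables in each arm shows that $E\hat\Psi_\delta(\omega)=E\int K_h(z)H(z)dz$. Here $H$ is as in Lemma \ref{Lbias}, with $F(v)=e^{\ii\omega v}f_i(v)$, $\tilde f=f_i(\cdot-\delta)$ and $g=g_i$. Since $\|F\|_{k,2}\le C(1+|\omega|)^k$, we obtain
\begin{equation}\label{bias}
\|E\hat\Psi_\delta\|\le Ch^m .
\end{equation}
Only the control arm depends on $b$, so
\[
E\hat\Psi_b-E\hat\Psi_\delta=\int K_h(z)(\Phi_{b+z}-\Phi_{\delta+z})\,dz .
\]
As a function of $b$, $\Phi_b(\omega)$ is the expected cross-correlation of $Fg_i$ and $f_i$. It has $k+\min(r,k)\ge2$ derivatives bounded by $C(1+|\omega|)^k$. Therefore $\|(\Phi_{b+z}-\Phi_{\delta+z})-(\Phi_b-\Phi_\delta)\|\le C|z||b-\delta|$, and Assumption \ref{A3} gives
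\begin{equation}\label{slope}
\|E\hat\Psi_b-E\hat\Psi_\delta\|\ge(\kappa-Ch)|b-\delta| .
\end{equation}

\emph{Variance.} Let $Z_b=\hat\Psi_b-E\hat\Psi_b$, and let $Z_b'$ be its derivative in $b$. We have $\|f_i\|_\infty^2\le\|f_i\|_2\|f_i'\|_2\le M^2$. Given the type, $d_i$, $Y_{i1}$ and $s_{i1}$, the baseline readings are i.i.d.\ with density $f_i$. The average over $t$ of the summands for subject $i$ thus has conditional mean at most $M\|K\|_1$ in modulus, and conditional variance at most $M\|K\|_2^2/(Bh)$. The same argument applies with $K'/h$ in place of $K$. By the choice of $h$,
\begin{equation}\label{var}
E\|Z_b\|^2+h^2E\|Z_b'\|^2\le C\Big(\frac1N+\frac1{NBh}\Big)\le Ch^{2m}.
\end{equation}

\emph{Uniformity in $b$.} Define
\[
W^2=\int_{\DD}\frac{\|Z_b'\|^2}{\max\{h^m,|b-\delta|\}}\,db .
\]
If $|b-\delta|\ge h^m$, the Cauchy--Schwarz inequality gives $\|Z_b-Z_\delta\|\le W|b-\delta|$. Since $m\ge2$ and $N^{-1/(2m)}\le h\le N^{-1/(2m+1)}$, \eqref{var} implies
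\[
EW^2\le Ch^{2m-2}\{1+\log(1/h)\}\le CN^{-1/3}.
\]
By enlarging the constant in the theorem, we may assume that $Ch\le\kappa/4$ in \eqref{slope}. If $W\le\kappa/4$ and $|\hat\delta-\delta|\ge h^m$, then
\[
\tfrac{\kappa}{2}|\hat\delta-\delta|\le\|\hat\Psi_{\hat\delta}-\hat\Psi_\delta\|\le2\|\hat\Psi_\delta\| .
\]
By \eqref{bias} and \eqref{var}, $E\|\hat\Psi_\delta\|^2\le Ch^{2m}$. Markov's inequality and $h^m\le\varrho_m$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Write $\bar m=k+r$ and let $f$ be the logistic density. All derivatives of $\log f$ are bounded. Fix $\gamma\in I$ and $\theta>1$ with $[\gamma/\theta,\gamma\theta]\subset I$ and $\gamma\theta^6<1$. Throughout, $c>0$ is a small constant and $N$ is large.

If $B>N^{1/(2\bar m)}$, then $\varrho_{\bar m}\le2N^{-1/2}$. Take $f_i=f$ and $g_i=\gamma$ in both models, and $\eta=cN^{-1/2}$. Only the treated follow-up values have different distributions, and their expected number is at most $\gamma/(1-\gamma)$. Hence $\mathrm{KL}\le C\eta^2$, and Lemma \ref{Lrank} and the two-point bound apply. From now on let $B\le N^{1/(2\bar m)}$, and set
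\[
\ell=(NB)^{-1/(2\bar m+1)},\qquad \varepsilon=c\,\ell^k,\qquad \eta=c^2\ell^{\bar m}.
\]
Then $B\ell\le1$ and $\varrho_{\bar m}\le2\ell^{\bar m}$.

\emph{Construction.} Choose a smooth $\phi$ supported in $(-1,1)$, with $\int\phi=0$ and no zeros in $[-1/2,1/2]$. For $j\in\mathbb Z$ let $\phi_j(y)=\phi(y/\ell-j)$, and put $S=\sum_jf(j\ell)\phi_j^2$. The ratio $S/f$ is bounded above and away from zero, and its $l$-th derivative is $O(\ell^{-l})$. Define
\[
\bar g_0=\gamma,\qquad \bar g_1(y)=\gamma\,\frac{f(y-\delta_0)}{f(y-\delta_1)},\qquad
A=\frac{(\gamma-\bar g_1)f}{\varepsilon S}.
\]
The function $\bar g_1-\gamma$ and each of its derivatives are $O(\eta)$. For every subject, draw independent symmetric signs $\xi_j$. In model $v\in\{0,1\}$ her type is
\[
f_i=f+\varepsilon\sum_j\xi_jf(j\ell)\phi_j,\qquad g_i=\bar g_v+A\sum_j\zeta_j\phi_j ,
\]
where $\zeta$ is an independent copy of $\xi$ in model $0$, and $\zeta=\xi$ in model $1$. We have $\int f_i=1$, and for each fixed $l\ge0$,
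\[
|(f_i-f)^{(l)}|\le Cc\,\ell^{k-l}f,\qquad |(g_i-\gamma)^{(l)}|\le Cc\,\ell^{r-l}.
\]
For small $c$, $f_i$ is a positive density and $g_i\in[\gamma/\theta,\gamma\theta]$. By Lemma \ref{Lrank}, both models belong to $\PP$.

We claim that for $d,v\in\{0,1\}$,
\begin{equation}\label{match}
E_v\{f_i(y-d\delta_v)g_i(y)\}=\gamma f(y-d\delta_0).
\end{equation}
For $v=0$ this follows from independence. For $v=1$ and $d=0$, the left side is $f\bar g_1+\varepsilon AS=\gamma f$. For $v=d=1$, note that the values of $f_i$ and $g_i$ at a point $y$ involve only signs with $|y-j\ell|<\ell$. Since $|\delta_1|>2\ell$, the two factors are independent, and the left side is $f(y-\delta_1)\bar g_1(y)$. This proves \eqref{match}.

\emph{Comparing spells.} Fix $d$ and $n\ge1$. Let $p(x,y)=\prod_tf(x_t)\prod_tf(y_t-d\delta_0)$ and write $q^v_{d,n}=\gamma^npR_v$, so that
\[
R_v=E_v\Big\{\prod_{t=1}^B\frac{f_i(x_t)}{f(x_t)}
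\prod_{t=1}^n\frac{f_i(y_t-d\delta_v)}{f(y_t-d\delta_0)}
\prod_{t=1}^n\frac{g_i(y_t)}\gamma\Big\}.
\]
Because $B\varepsilon\le c$, every product of baseline factors lies in $[1/2,2]$. Each of the other $2n$ factors lies in $[1/\theta,\theta]$. In particular $R_0\ge\theta^{-2n}/2$.

Attach the point $x_t$ to baseline wave $t$, and the points $y_t$ and $y_t-d\delta_0$ to follow-up wave $t$. Let $Q$ count the pairs of distinct waves, not both baseline, that have attached points within $3\ell$ of each other. We show that
\begin{equation}\label{diff}
|R_1-R_0|\le C\eta\,n^2\theta^{2n}Q .
\end{equation}

Suppose $Q=0$. Since $\eta\le\ell/2$, in both models the follow-up waves involve disjoint sets of signs, none of which appears in the baseline factors. By \eqref{match}, $R_0$ and $R_1$ both equal the expected product of the baseline factors.

Suppose $Q\ge1$. In $R_1$, replace $f_i(y_t-d\delta_1)$ by $f_i(y_t-d\delta_0)$ and the summand $\bar g_1$ of $g_i$ by $\gamma$, leaving $A$ unchanged. Each of the $2n$ factors changes by $O(\eta)$, so $R_1$ changes by at most $Cn\eta\theta^{2n}$. After this replacement, $R_1-R_0$ becomes $\mathrm{Cov}(U,V)$, where $U$ is the product of all density factors and
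\[
V=\prod_{t=1}^n\Big\{1+\gamma^{-1}A(y_t)\sum_j\xi_j\phi_j(y_t)\Big\}.
\]
Write $U=U'U''$, where $U''$ collects the baseline factors whose point is farther than $2\ell$ from every $y_t$. Then $U''$ is independent of $V$, so
\[
\mathrm{Cov}(U,V)=E\{U''(U'-1)(V-EV)\}.
\]
The product $U'$ has at most $n+Q$ factors, each equal to $1+O(\varepsilon)$. Hence $|U'-1|\le C(n+Q)\varepsilon\theta^n$. Similarly $|V-EV|\le Cn(\eta/\varepsilon)\theta^n$. Together with $U''\le2$, these bounds give \eqref{diff}.

\emph{Divergence.} The count $Q$ is a sum of at most $n^2$ terms. For each follow-up wave there is the number of baseline waves close to it. Under $p$ and given $y$, this is binomial with $B$ trials and success probability at most $C\ell$. For each pair of follow-up waves there is an indicator with mean at most $C\ell$. Since $B\ell\le1$, every term has second moment at most $CB\ell$, and so $\int Q^2p\le Cn^4B\ell$. Thus
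\[
\chi_{d,n}=\gamma^n\int\frac{(R_1-R_0)^2}{R_0}\,p\le Cn^8(\gamma\theta^6)^n\eta^2B\ell ,
\]
which is summable over all $n\ge1$. Lemma \ref{Lchi} applies with $c_0=1-\gamma\theta$ and gives
\[
N\cdot\mathrm{KL}\le Cc^4NB\ell^{2\bar m+1}=Cc^4 .
\]
For small $c$, the two-point bound proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Multiplying the outcome by a nonzero constant, we may assume that $\rho>0$ and $|\delta_1|=\pi$. Undoing this change alters only the constants in Assumption \ref{A2} and in the hypothesis of Lemma \ref{Lrank}. For a small constant $c>0$, put
\[
J=\lceil N^{1/(4k+3)}\rceil,\qquad \varepsilon=cJ^{-k},\qquad \eta=c^3J^{-(2k+1)},\qquad w=4/\rho .
\]

\emph{Outcome densities.} Let $f$ be the convolution of the uniform density on $[-\pi,\pi]$ with the logistic density of scale $w$:
\[
f(y)=\frac{\sinh(\pi/w)}{2\pi\{\cosh(y/w)+\cosh(\pi/w)\}} .
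\]
It has exponential tails, all derivatives of $\log f$ are bounded, and
\begin{equation}\label{orth}
\int f(y)e^{\ii ny}dy=0\quad\text{for every integer }n\ne0 .
\end{equation}
Each subject draws $j\in\{0,\dots,J-1\}$ with probability $p_j$ proportional to $(j+1)^{-1/2}$, so that $p_j\ge\{4J(j+1)\}^{-1/2}$. She also draws independent uniform phases $\vartheta,\vartheta'\in[0,2\pi]$. In both models $f_i=(1+\psi)f$, where
\[
\psi(y)=\begin{cases}
2\varepsilon\cos((j+1)y+\vartheta)+2\varepsilon\cos(jy+\vartheta'), & j\ge1,\\
2\varepsilon^2\cos(y+\vartheta-\vartheta'), & j=0 .
\end{cases}
\]
By \eqref{orth}, $f_i$ is a density for small $c$, and $\|f_i-f\|_{k,2}\le Cc$. We have $E\psi=0$ and $E\psi(x)\psi(v)=\Gamma(x-v)$, for a function $\Gamma$ that satisfies
\begin{equation}\label{Gamma}
|\Gamma|+|\Gamma'|\le8J\varepsilon^2\le8/J .
\end{equation}

\emph{Selection effects.} In model $0$, let $\mu_i$ be independent of $f_i$, with the Cauchy density $\lambda(\mu)=w/\{\pi(w^2+\mu^2)\}$. The mean retention function is
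\[
\bar g(y)=\sigma+(1-\sigma)\int\Lambda(\rho t)\lambda(y-t)\,dt .
\]
It satisfies $1>\bar g(y)\ge\frac12P(\mu_i\le y)\ge1/\{C(1+|y|)\}$. Since $w>\pi/\rho$, it extends to a bounded analytic function near the strip $|\mathrm{Im}\,z|\le\pi/\rho$. On this strip $\mathrm{Re}\cosh(z/w)\ge\cosh(\mathrm{Re}\,z/w)/\sqrt2$. Hence $f$ is analytic and nonzero near the strip, and $f'/f$ is bounded on it. It follows that
\[
D(z)=\bar g(z)\Big\{\frac{f(z-\delta_0)}{f(z-\delta_1)}-1\Big\}
\]
is analytic near the strip, with $|D|\le C\eta$ on it. For $0\le n\le J$ define
\[
a_n(z)=(1-n/J)\exp\{-(n+1)z^4/J\},
\]
and given $(j,\vartheta,\vartheta')$ define
\[
G(z)=\frac{D(z)}2\Big\{a_0(z)-\frac{(-1)^ja_j(z)}{p_j\varepsilon^2}\cos(z+\vartheta-\vartheta')\Big\}.
\]
On the strip, with $x=\mathrm{Re}\,z$, we have $\mathrm{Re}\,z^4\ge x^4/2-C$. So $|e^{-tz^4}|\le Ct^{-1/2}/(1+x^2)$ for $0<t\le1$. Taking $t=(j+1)/J$ shows that $|a_j(z)|/p_j\le CJ/(1+x^2)$ for every $j<J$. Therefore
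\[
|G(z)|\le\frac{C\eta J}{\varepsilon^2(1+x^2)}=\frac{Cc}{1+x^2}.
\]
By Lemma \ref{Llogit}, $\lambda+\nu_G/(1-\sigma)$ is a probability density when $c$ is small. In model $1$, draw $\mu_i$ from this density given $(j,\vartheta,\vartheta')$. Every $g_i$ then has the form \eqref{logit}, and
\[
E_1\{g_i(y)\mid j,\vartheta,\vartheta'\}=\bar g(y)+G(y).
\]
The derivatives of \eqref{logit} are bounded uniformly in $\mu_i$, and $|G|\le Cc$. By Lemma \ref{Lrank}, both models belong to $\PP_\Lambda$.

\emph{Observed densities.} Averaging over the phases gives, for every $j\ge0$ and real $x,v,y$,
\begin{multline*}
E\big[\{1+\psi(x)\}\{1+\psi(v)\}\cos(y+\vartheta-\vartheta')\,\big|\,j\big]\\
=\varepsilon^2\big\{\cos((j+1)x-jv-y)+\cos((j+1)v-jx-y)\big\}.
\end{multline*}
Indeed, for $j\ge1$ only the terms of $\psi(x)\psi(v)$ containing both phases survive, and for $j=0$ only the terms linear in $\psi$ survive. In arm $d$ put $v=y-d\delta_1$ and $u=x-v$. Since $|\delta_1|=\pi$, the right side equals
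\[
(-1)^d\varepsilon^2\{\cos((j+1)u)+\cos(ju)\}.
\]
Because $a_J=0$, the sum over $j$ telescopes:
\begin{gather*}
\sum_{j=0}^{J-1}(-1)^ja_j(y)\{\cos((j+1)u)+\cos(ju)\}=a_0(y)+R(u,y),\\
R(u,y):=\sum_{n=1}^J(-1)^{n-1}\{a_{n-1}(y)-a_n(y)\}\cos(nu).
\end{gather*}
With $\bar g$, $D$ and $a_0$ evaluated at $y$, we obtain
\begin{align*}
\frac{q^1_{d,1}(x,y)}{f(x)f(v)}&=\bar g\,\{1+\Gamma(u)\}+d\,Da_0+\frac D2\big\{a_0\Gamma(u)-(-1)^dR(u,y)\big\},\\
\frac{q^0_{d,1}(x,y)}{f(x)f(v)}&=(\bar g+d\,D)\{1+\Gamma(u+d\eta)\}.
\end{align*}

\emph{Divergence.} For real $y$, $0\le1-a_0(y)\le y^4/J$ and $|a_{n-1}(y)-a_n(y)|\le(1+y^4)/J$. Using \eqref{Gamma},
\[
|q^1_{d,1}-q^0_{d,1}|\le C\eta f(x)f(v)\Big\{|R(u,y)|+\frac{1+y^4}J\Big\}.
\]
By \eqref{orth}, the cosines in $R$ are orthogonal under $f(x)dx$, so
\[
\int R(x-v,y)^2f(x)\,dx=\frac12\sum_{n=1}^J\{a_{n-1}(y)-a_n(y)\}^2\le\frac{(1+y^4)^2}{2J}.
\]
For large $N$ we also have $q^0_{d,1}\ge f(x)f(v)/\{C(1+|y|)\}$, since $\bar g+D=\bar g\{1+O(\eta)\}$. Consequently
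\[
\chi_{d,1}\le\frac{C\eta^2}J\int(1+|y|)(1+y^4)^2f(y-d\delta_1)\,dy\le\frac{C\eta^2}J .
\]
Finally, $q^0_{d,0}=f$, and in model $0$ the sub-density of dropouts is
\[
f(x)\int f(y-d\delta_0)\{1+\Gamma(x-y+d\delta_0)\}\{1-\bar g(y)\}\,dy\ge c_0f(x)
\]
for a fixed $c_0>0$. Lemma \ref{Lchi} gives $N\cdot\mathrm{KL}\le Cc^6NJ^{-(4k+3)}\le Cc^6$. For small $c$, the two-point bound proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{C1} and \ref{C2}]
If $r\le k+1$, then $m=k+r$, and Theorems \ref{T1} and \ref{T2} match. The threshold follows from
\[
\sqrt N\varrho_m=1+\big(N^{1/(2m)}/B\big)^{m/(2m+1)} .
\]
If $r\ge k+1$ and $B=T=1$, then $m/(2m+1)=(2k+1)/(4k+3)$. Since $\PP_\Lambda\subset\PP$, Theorems \ref{T1} and \ref{T3} match on both classes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
Let $f$ and $F$ be the standard normal density and distribution function. Put $z=F^{-1}(\tau)$, $L=f(\cdot-\delta)/f$ and $t=\sqrt\eta$. For a smooth, compactly supported $\psi$ to be chosen, consider two equally likely types,
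\[
f_\pm=f\pm\psi,\qquad f^*_\pm=Lf_\pm,\qquad g_\pm=\frac f{2f_\pm}.
\]
For both types $f_\pm g_\pm=f/2$ and $f_\pm^*g_\pm=f(\cdot-\delta)/2$, and the baseline densities average to $f$. Since $B=1$, the analogues of \eqref{qn} agree with those of the Gaussian model for every $n$. The data distributions are therefore equal.

It remains to choose $\psi$ so that $f_\pm$ and $f_\pm^*$ are densities with $\tau$-th quantiles $z\pm t$ and $z\pm t+\delta+t^2$. This requires six linear equations: $\int\psi=0$, $\int L\psi=0$, and
\[
\int_{-\infty}^{z\pm t}\psi=\pm\{\tau-F(z\pm t)\},\qquad
\int_{-\infty}^{z\pm t+\delta+t^2}L\psi=\pm\{\tau-F(z\pm t+t^2)\}.
\]
The four displayed right sides all equal $-tf(z)+O(t^2)$. Replace each displayed pair by its average and by its difference divided by $2t$. All six right sides are then $O(t)$. As $t\to0$, the left sides converge to
\[
\int\psi,\quad\int L\psi,\quad\int_{-\infty}^z\psi,\quad\psi(z),\quad
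\int_{-\infty}^{z+\delta}L\psi,\quad(L\psi)(z+\delta).
\]
These functionals are linearly independent. In a vanishing combination, the two point masses must have zero coefficients. The other coefficients are then seen to vanish by considering in turn $(z+\delta,\infty)$, where $L$ is not constant, $(z,z+\delta)$ and $(-\infty,z)$.

Hence the limiting system is invertible on some fixed six-dimensional space of smooth, compactly supported functions. For small $t$, the original system has a solution $\psi=O(t)$ in this space. Then $|\psi|\le f/3$, so the densities are positive and $g_\pm\in[1/4,3/4]$. Both types have quantile effect $\delta+t^2=\delta+\eta$.
\end{proof}

\end{document}
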